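# Parallelizing Bandits and Reinforcement Learning with a Dimension-Free Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that runs $P$ experiments at a time pays an additive "burn-in" on top of its sequential regret. Existing bounds on this term for general function classes grow with the dimension of the class. We show that the dimension can be removed when each experiment is chosen with the pending ones in mind.

Our main result is that, in reinforcement learning with horizon $H$, a near-optimal policy can be found in $H$ rounds of polynomially many parallel episodes. The result is model-free and needs no reachability assumption. It applies to any class that contains the rewards and the backups of bounded functions, provided the number of actions, the eluder dimension or the coverability is bounded. It gives a burn-in of order $H^2P$ for large $P$, which is optimal up to a logarithm.

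For bandits with fixed or i.i.d. contexts, a small change to the UCB rule preserves its sequential regret bound, including the leading constant, and adds only $O(P)$. Lazy LinUCB and GP-BUCB satisfy the same guarantee up to constants, with no initialization phase.

## 1 Introduction

Many adaptive experiments are run in parallel. A protein engineer assays a whole library at once, and a reinforcement learning (RL) system collects thousands of trajectories between updates. In both cases the number of processors $P$ can far exceed the number of rounds $T$.

Chan et al. (2021) studied how much such a learner loses relative to one that makes its $TP$ queries in sequence. For contextual bandits with eluder dimension $d_{\rm eff}$, they bounded the loss by a burn-in of order $Pd_{\rm eff}$. This bound is trivial when $T\le d_{\rm eff}$, however many processors are available. Their experiments favored algorithms that diversify each batch, although their guarantees for those algorithms were no stronger. They left open how the burn-in depends on the contexts, and proposed extending the theory to RL.

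These questions share a common one: must the number of rounds lost to parallelism grow with the complexity of the model? We show that it need not. Informally, we obtain regret

$$
\text{sequential bound}+O(\kappa P)\ \text{ in bandits},\qquad
(1+\omega)\cdot\text{sequential regret}+O(H^2P)+\text{poly}\ \text{ in RL}.
$$

Here $\kappa$ depends only on the context process and equals one for fixed or i.i.d. contexts. The constant $\omega>0$ is arbitrary. The last term is polynomial in the dimension, the horizon and $\log(TP)$. Our contributions are as follows.

- We prove that $H$ rounds suffice for model-free exploration with general function approximation (Theorem 3). This covers classes of bounded eluder dimension and low-rank MDPs with unknown features. The regret bound above follows for any sequential algorithm that rarely changes its policy (Theorem 4).
- We parallelize UCB for any system of shrinking confidence widths that can account for pending actions (Theorem 1). The same theorem analyzes the lazy algorithms already used in practice.
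- For linear rewards, we show that Lazy LinUCB has burn-in $\tilde O(P\sqrt{\min\{\kappa,d\}})$ without knowing $\kappa$ (Theorem 2).
- We give lower bounds that match these burn-in terms up to logarithms. They also show that, without diversity, a factor of the dimension is unavoidable (Theorem 5).

### 1.1 Related Work

Shrinking the exploration bonus to account for pending queries is the idea behind the kriging believer (Ginsbourger et al., 2010), GP-BUCB (Desautels et al., 2014) and the lazy algorithms of Chan et al. (2021). The analyses in the last two papers keep the index optimistic throughout a batch. This requires an enlarged confidence radius, an initialization phase, or writing off the rounds in which the widths change quickly. We let optimism fail and show that the failures telescope. Algorithm 1 is a calibrated form of the "constant liar" and "virtual loss" heuristics (Ginsbourger et al., 2010; Chaslot et al., 2008).

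On a fixed action set, other algorithms achieve dimension-free delay penalties for kernel and linear rewards (Vakili et al., 2023; Schlisselberg et al., 2026). For linear rewards and i.i.d. contexts, Ruan et al. (2021) need very few batches. Our bandit results cover nonlinear classes and changing context distributions with a single argument.

In RL, an algorithm with $M$ policy switches can be parallelized at additive cost $O(MHP)$; see Bai et al. (2019). With general value functions, the known bounds on $M$ are at least of order $dH$ in dimension $d$ (Kong et al., 2021; Xiong et al., 2024; Zhao et al., 2024). About $H$ rounds are known to suffice in several more structured settings:

- tabular MDPs (Zhang et al., 2022);
- linear MDPs, under a reachability assumption (Huang et al., 2022; Qiao and Wang, 2023) and without it (Zhang et al., 2025);
- low-rank MDPs, under reachability (Modi et al., 2024) or given a class of density features (Huang et al., 2023).

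Theorem 3 requires neither linearity, reachability, nor a model of densities. Its lower confidence bounds come from Bellman-consistent pessimism (Xie et al., 2021). Its analysis discards rarely visited states layer by layer, as in Huang et al. (2023) and Mhammedi et al. (2023). The new ingredient is to design each batch over all measures that the lower confidence bounds certify.

### 1.2 Preliminaries

We write $N=TP$ and order the pairs $(t,p)\in[T]\times[P]$ lexicographically. The notation $\tilde O$ hides logarithmic factors. We assume that maxima are attained, that ties are broken by a fixed rule, and that all functions are measurable.

In round $t$, processor $p$ receives a set of actions $\mathcal X_{t,p}$, called its context, and is assigned an action $x_{t,p}\in\mathcal X_{t,p}$. The rewards $f_\star(x_{t,p})+\xi_{t,p}$ are revealed after all $P$ assignments. The **parallel regret** is

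$$
\mathcal R(T,P)=\sum_{t,p}\Big(\max_{x\in\mathcal X_{t,p}}f_\star(x)-f_\star(x_{t,p})\Big).
$$

**Assumption 1 (Noise).** Given the past and the contexts and actions of round $t$, the $\xi_{t,p}$ are independent, centered and $R$-subgaussian.

Given the past, the contexts of round $t$ are drawn independently from laws $\mathcal D_{t,p}$. An adaptive adversary may choose these laws, and point masses are allowed.

**Definition 1 (Spread).** The contexts have *spread at most $\kappa$* if there is a fixed probability measure $\mathcal D$ such that $\frac1P\sum_p\mathcal D_{t,p}\le\kappa\mathcal D$ almost surely for every $t$.

This is the coverability coefficient of Xie et al. (2023), applied to the context laws. We can take $\kappa=1$ if the contexts are i.i.d., or if each processor has its own fixed context. If an adversary chooses among $k$ given distributions, we can take $\kappa=k$. Our algorithms do not know $\kappa$ or $\mathcal D$.

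**Definition 2 (Eluder dimension; Russo and Van Roy, 2013).** A sequence $x_1,\dots,x_k$ is *$\epsilon$-independent* if for each $i$ some $g\in\mathcal F-\mathcal F$ satisfies $\sum_{j<i}g(x_j)^2\le\epsilon^2$ and $|g(x_i)|>\epsilon$. The eluder dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence that is $\epsilon'$-independent for some $\epsilon'\ge\epsilon$.

Finally, $\mathcal N(\alpha)$ denotes the size of a smallest subset of $\mathcal F$ that covers $\mathcal F$ within $\alpha$ in the supremum norm.

## 2 Parallelizing Optimism

Our bandit algorithms use the confidence intervals of a sequential UCB algorithm, through the following property.

**Condition 1 (Predictable widths).** The estimate $\hat f_t$ is computed from the first $t-1$ rounds. The width function $w_{t,p}$ is computed from those rounds and the pending actions $x_{t,1},\dots,x_{t,p-1}$. The widths take values in $[0,b]$ and are pointwise nonincreasing in $(t,p)$.

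Let $\mathcal E$ be the event that $|\hat f_t-f_\star|\le w_{t,1}$ pointwise for every $t$, and put

$$
\mathcal W=\sum_{t,p}w_{t,p}(x_{t,p}).
$$

When $P=1$, the usual analysis bounds the regret of UCB on $\mathcal E$ by $2\mathcal W$.

> **Algorithm 1: Guarded UCB.** In each round $t$:
> 1. For $p=1,\dots,P$, choose $x_{t,p}\in\mathcal X_{t,p}$ to maximize $\hat f_t-w_{t,1}+2w_{t,p}$.
> 2. Query the $P$ actions in parallel.

> **Algorithm 2: Lazy UCB.** Proceed as in Algorithm 1, but maximize $\hat f_t+3w_{t,p}$.

The index of Algorithm 1 is a lower confidence bound plus the interval length that will remain once the pending rewards arrive. For $P=1$ it is ordinary UCB. Algorithm 2 is the usual lazy rule with its bonus tripled.

**Theorem 1.** *Let Condition 1 hold and let the contexts have spread at most $\kappa$. For each algorithm there is a random variable $Z\ge0$ with $\mathbb EZ\le b\kappa P$ such that, on $\mathcal E$,*

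$$
\mathcal R(T,P)\le 2\mathcal W+2Z\quad\text{(Algorithm 1)},\qquad
\mathcal R(T,P)\le 6\mathcal W+4Z\quad\text{(Algorithm 2)}.
$$

*If each processor has a fixed context, then $Z\le bP$ surely.*

Two features of the result deserve comment.

- The function class enters only through $\mathcal W$ and the initial width $b$. Standard bounds on $\mathcal W$ hold for every sequence of actions, so parallelism does not change them.
- Algorithm 1 loses optimism only to the extent that pending queries reduce the width at the optimal action. That width can fall by at most $b$ over the whole run, whatever the dimension.

**Example 1 (Bounded eluder dimension).** Let $f_\star\in\mathcal F$, with all functions bounded in absolute value by $B$, and let $\hat f_t$ be the least-squares estimate. By Russo and Van Roy (2013, Proposition 2), with probability $1-1/N$ the squared errors of every $\hat f_t$ on the past actions sum to at most

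$$
\beta=O\big(R^2\log(2N\mathcal N(B/N))+B^2\big).
$$

Let $w_{t,p}(x)$ be the supremum of $|g(x)|$ over those $g\in\mathcal F-\mathcal F$ whose squares sum to at most $\beta$ on the actions preceding $(t,p)$. Condition 1 holds with $b=2B$. With $d_{\rm eff}=\dim_E(\mathcal F,B/N)$, Theorem 1 and Lemma 2 give, for Algorithm 1,

$$
\mathbb E\mathcal R(T,P)\le 4\sqrt{d_{\rm eff}\beta TP}+4B\kappa P+4B(d_{\rm eff}+1).
$$

For fixed or i.i.d. contexts, this replaces the burn-in $BPd_{\rm eff}$ of Chan et al. (2021) by $O(BP)$.

**Example 2 (Gaussian processes).** Let $f_\star$ be drawn from a Gaussian process with variance at most one on a fixed finite set $\mathcal X$, and let the noise be Gaussian with variance $R^2$. Take $\hat f_t$ to be the posterior mean. Take $w_{t,p}$ to be $\sqrt\beta$ times the posterior standard deviation given the observed and pending locations, where $\beta=2\log(|\mathcal X|T/\delta)$. Algorithm 2 is then GP-BUCB.

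A union bound gives $\Pr(\mathcal E)\ge1-\delta$. The posterior variances at the chosen points sum to at most $2\gamma_N/\log(1+R^{-2})$, where $\gamma_N$ is the maximum information gain (Srinivas et al., 2010). Hence, with probability $1-\delta$,

$$
\mathcal R(T,P)\le 6\sqrt{\frac{2\beta\gamma_N\,TP}{\log(1+R^{-2})}}+4\sqrt\beta\,P .
$$

This removes the need for the initialization phase and the batch-dependent radius in Desautels et al. (2014).

## 3 Parallelizing Linear Bandits

Suppose that $f_\star(x)=x^\top\theta^\star$ on $\mathbb R^d$, with $\|x\|\le L$ and $\|\theta^\star\|\le S$. Set

$$
\ell=\log(1+N),\qquad \lambda=\max\{L^2,R^2d/S^2\},\qquad \sqrt\beta=R\sqrt{(d+2)\ell}+\sqrt\lambda S .
$$

Let $V_{t,p}$ be $\lambda I$ plus the sum of $xx^\top$ over the actions preceding $(t,p)$. Let $\hat\theta_t$ be the ridge estimate from the first $t-1$ rounds. With $\hat f_t(x)=x^\top\hat\theta_t$ and $w_{t,p}(x)=\sqrt\beta\,\|x\|_{V_{t,p}^{-1}}$, Algorithm 2 is the Lazy LinUCB of Chan et al. (2021), retuned and with no special treatment of doubling rounds.

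**Theorem 2.** *Under Assumption 1, if the contexts have spread at most $\kappa\in[1,\infty]$, this algorithm satisfies*

$$
\mathbb E\mathcal R(T,P)\le\tilde O\Big((R\sqrt d+LS)\sqrt{dTP}+LSP\sqrt{\min\{\kappa,d\}}\Big).
$$

The first term is the sequential bound for LinUCB. By Theorem 5, the second is optimal up to logarithms whenever $T\ge\min\{\kappa,d\}$. The case $\kappa=\infty$ places no restriction on the contexts.

## 4 Parallelizing Reinforcement Learning

Consider an MDP with horizon $H$, a fixed initial state $s_1$, and state-action pairs $z=(s,a)$. The kernels $\mathbb P_h$ and mean rewards $r_h$ are unknown, and observed rewards lie in $[0,1]$. Let $\rho_h^\pi$ be the law of $z_h$ under policy $\pi$. We write $\nu(\varphi)=\int\varphi\,d\nu$, so that the value of $\pi$ is $V^\pi=\sum_h\rho_h^\pi(r_h)$.

In each round the learner commits to $P$ policies and then observes one episode from each. Its regret is $\mathcal R(T,P)=\sum_{t,p}(V^\star-V^{\pi_{t,p}})$. We use a form of the completeness assumption of Wang et al. (2020).

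**Assumption 2 (Completeness).** The learner knows a class $\mathcal F$ of $[0,1]$-valued functions of $z$. For every $h$, it contains $r_h$ and the backup $(\mathbb P_hv)(z)=\int v\,d\mathbb P_h(\cdot\mid z)$ of every $[0,1]$-valued function $v$ of the state.

Fix an accuracy $\epsilon\in(0,1)$ and put $\eta=\epsilon/(5H^2)$.

**Condition 2.** The learner knows a positive integer $K$ that satisfies at least one of the following.

- (a) $K\ge\dim_E\big(\mathcal F,\eta/(24KH)\big)$.
- (b) $K\ge2C/\eta$, where for each $h$ there is a probability measure $\bar\rho_h$ with $\rho_h^\pi\le C\bar\rho_h$ for all $\pi$.
- (c) There are $A$ actions and $K\ge16A^2\eta^{-1}\log_2\big(2\mathcal N(\eta/(10A))\big)$.

### 4.1 Exploration in $H$ Rounds

**Theorem 3.** *Let Assumption 2 and Condition 2 hold, and set $\zeta=\eta/(24KH)$ and $\alpha=\zeta^2/(5K)$. With probability at least $1-\delta$, Algorithm 3 below returns an $\epsilon$-optimal policy after $H$ rounds, each consisting of*

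$$
n=O\big(K^8H^{15}\epsilon^{-5}\log(2\mathcal N(\alpha)/\delta)\big)
$$

*parallel episodes.*

Before describing the algorithm, we interpret the result.

- The complexity of $\mathcal F$ and the accuracy $\epsilon$ affect only the number of processors. For polynomial $P$, Theorem 5 shows that the number of rounds is optimal up to a logarithm.
- Case (c) imposes no separate condition on exploration. With finitely many actions, completeness and a covering bound are enough.
- The guarantee is statistical. Algorithm 3 searches over exponentially large sets, and we have not optimized the polynomial.

**Example 3 (Bounded eluder dimension).** If the eluder dimension and log covering number at scale $u$ are $O(d\log(2/u))$, case (a) holds with $K=\tilde O(d)$. The action set may be infinite.

**Example 4 (Unknown representations).** Suppose the kernels and rewards are linear in unknown $d$-dimensional features from a finite class $\Phi$, with the usual norm bounds. This includes block MDPs. The $[0,1]$-valued, bounded-norm linear functions of the candidate features satisfy Assumption 2, with $\log\mathcal N=\tilde O(d+\log|\Phi|)$. By case (c), $H$ rounds of $\mathrm{poly}(d,A,H,\log|\Phi|,1/\epsilon)$ episodes suffice.

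A lazy rule must know which data are pending. In an MDP this depends on the unknown dynamics, and predicting the data can compound errors. If earlier rounds missed probability mass $u$, a design based on predictions with error $u$ may miss $\mathrm{poly}(d)\,u$ at the next layer. We therefore count pending data only when a lower confidence bound guarantees them. The missed mass then adds across layers.

**Tests.** Put $\tau=3H\zeta=\eta/(8K)$ and $m=\lceil1/\zeta\rceil$. Let $\bar{\mathcal F}\subseteq\mathcal F$ be a smallest $\alpha$-cover and let $\mathcal G=\bar{\mathcal F}-\bar{\mathcal F}$. Let $\Pi$ consist of the policies that at each layer are greedy for $f+Hf'$, for some $f,f'\in\bar{\mathcal F}$ that may depend on the layer.

For $G=(g_1,\dots,g_m)\in\mathcal G^m$, define the sets on which one of these errors is big, or at least visible:

$$
\mathsf{Big}(G)=\{z:\max_i|g_i(z)|>\zeta\}\ \subseteq\ \mathsf{Vis}(G)=\{z:\max_i|g_i(z)|>\zeta/\sqrt K\}.
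$$

Let $\mathcal U$ consist of all sets of the form $\mathsf{Vis}(G)$ or $\mathsf{Big}(G_0)\setminus\bigcup_{j=1}^K\mathsf{Vis}(G_j)$. Since $0\in\mathcal G$, shorter unions are included. The test functions are $\mathcal T=\bar{\mathcal F}\cup\{\mathbf 1_U:U\in\mathcal U\}$.

**Lower confidence bounds.** Round $j$ supplies $n$ transitions at layer $j$. A *target* at that layer is either the observed reward or

$$
\varphi^\pi=\varphi\big(s_{j+1},\pi_{j+1}(s_{j+1})\big),\qquad \varphi\in\mathcal T,\ \pi\in\Pi .
$$

A function $f\in\bar{\mathcal F}$ *fits* a target if its average squared loss on these transitions is within $8\alpha^2$ of the minimum over $\bar{\mathcal F}$. For $\varphi\in\mathcal T$, define

$$
\mathsf L_h(\pi,\varphi)=\min f_1(s_1,\pi_1(s_1))-\alpha .
$$

The minimum is over sequences $f_1,\dots,f_h$ in which $f_h=\varphi$ and, for each $j<h$, $f_j$ fits $f_{j+1}^\pi$ at layer $j$. This quantity is available before round $h$.

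**Definition 3 (Certificate).** A sub-probability measure $\nu$ on state-action pairs is a *certificate* for $\pi$ at layer $h$ if

$$
\nu(U)\le\mathsf L_h(\pi,\mathbf 1_U)+\tau\qquad\text{for all }U\in\mathcal U .
$$

Certificates play the role of the pending actions in Section 2. They are additive over sets, a property that the lower confidence bounds themselves lack.

> **Algorithm 3: Certified Lazy Exploration.**
>
> For $h=1,\dots,H$:
> 1. Start with an empty list. Call a triple $(\pi,\nu,G)$ *eligible* if $\nu$ is a certificate for $\pi\in\Pi$ at layer $h$, $\nu(\mathsf{Big}(G))>\eta$, and $\nu'(\mathsf{Vis}(G))\le2\tau$ for every certificate $\nu'$ already listed.
> 2. Append eligible triples one at a time, until none remains or the list has $K$ entries.
> 3. Run $n$ episodes in parallel. Each uses a policy drawn independently and uniformly from the list, or any fixed policy if the list is empty.
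>
> Let $\hat r_h$ fit the reward at layer $h$. Return the policy in $\Pi$ that maximizes $\sum_h\mathsf L_h(\pi,\hat r_h)$.

### 4.2 Regret

Once a good fallback policy is available, a sequential algorithm can introduce each new policy on a few processors while the others use the fallback.

**Theorem 4.** *Consider a sequential algorithm whose first $N$ episodes form at most $M$ phases, with a single policy in each phase. Suppose its regret is at most $\mathcal R_{\rm seq}$ with probability $1-\delta$. Fix $\omega\in(0,1]$ and put $J=2+\log(P/\omega)/\log(1+\omega)$. Let the hypotheses of Theorem 3 hold for $\epsilon=1/(MJ)$, with sample size $n$. Then there is a parallel algorithm for which, with probability at least $1-2\delta$,*

$$
\mathcal R(T,P)\le(1+\omega)\mathcal R_{\rm seq}+(H^2+1)P+H^2n .
$$

The coefficient of $P$ is independent of both $M$ and $\mathcal F$. The theorem can be applied to the rarely switching algorithms of Section 1.1, under their respective assumptions.

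**Example 5 (Linear MDPs).** For linear MDPs with known rewards, LSVI-UCB++ has regret $\tilde O(d\sqrt{H^3N})+\mathrm{poly}(d,H,\log N)$ and makes $\tilde O(dH)$ switches (He et al., 2023). Hence

$$
\mathcal R(T,P)\le\tilde O\big(d\sqrt{H^3TP}\big)+(H^2+1)P+\mathrm{poly}\big(d,H,\log(TP/\delta)\big).
$$

The first term matches the sequential lower bound of Zhou et al. (2021), and the second matches Theorem 5, both up to logarithms. In this special case, the exploration method of Zhang et al. (2025) could also supply the fallback.

## 5 Parallel Regret Lower Bounds

The following bounds adapt known constructions, in particular those of Han et al. (2020), Chan et al. (2021), Huang et al. (2022) and Zhang et al. (2022). All of them use noiseless rewards.

**Theorem 5.**

1. *Let $k\le\min\{d,T\}$ be a positive integer. Every parallel algorithm has expected regret at least $LSP\sqrt k$ on some linear bandit with spread at most $k$. It also has expected regret at least $BPk$ on some problem with spread and eluder dimension at most $k$ and rewards bounded by $B$.*
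2. *Suppose an algorithm gives the same action to all processors that share a context in a round. Then it has expected regret at least $\frac12LSP\min\{T,d-1\}$ on some linear bandit with one fixed context.*
3. *Let $H$ be even. Every parallel RL algorithm has expected regret at least*
$$
\frac{HP}4\min\Big\{T,\Big\lfloor\frac H{4\log_2(8P)}\Big\rfloor\Big\}
$$
*on some MDP with two states and two actions.*

Part 2 applies to Parallel UCB of Chan et al. (2021), and to their Parallel LinUCB with the identity doubling routine. On a fixed design space, Theorem 2 therefore separates the burn-in of the lazy algorithm from that of its non-lazy counterpart by a factor $\tilde\Omega(d)$ when $T\ge d$.

## 6 Conclusions

In the settings studied here, a richer function class calls for more processors but does not increase the number of rounds lost to parallelism. That number is governed by the context process in bandits and by the horizon in RL.

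Two limitations remain. Algorithm 3 is not computationally efficient, and its polynomial is large. Also, Assumption 2 is stronger than the Bellman completeness used by Jin et al. (2021), so our results do not cover every problem of low Bellman eluder dimension.

## A Proofs for Section 2

**Proof of Theorem 1.** Work on $\mathcal E$ and fix $(t,p)$. Write $x=x_{t,p}$. For a context $\mathcal X$, let $x^\star(\mathcal X)$ be its optimal action and let $\Delta(y)=f_\star(x^\star(\mathcal X))-f_\star(y)$.

*Algorithm 1.* The confidence bound and the choice of $x$ give

$$
\begin{aligned}
f_\star(x)+2w_{t,p}(x)&\ge\hat f_t(x)-w_{t,1}(x)+2w_{t,p}(x)\\
&\ge\hat f_t(x^\star)-w_{t,1}(x^\star)+2w_{t,p}(x^\star)\\
&\ge f_\star(x^\star)-2w_{t,1}(x^\star)+2w_{t,p}(x^\star).
\end{aligned}
$$

With $\Psi_{t,p}(\mathcal X)=w_{t,p}(x^\star(\mathcal X))$, this says

$$
\Delta(x)\le2w_{t,p}(x)+2(\Psi_{t,1}-\Psi_{t,p})(\mathcal X_{t,p}).
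$$

*Algorithm 2.* We compare errors with gaps, in the spirit of Agarwal et al. (2014). Define

$$
e_{t,p}(\mathcal X)=\sup_{y\in\mathcal X}\big(w_{t,p}(y)-\Delta(y)/2\big)\in[0,b].
$$

Then $|\hat f_t(y)-f_\star(y)|\le\Delta(y)/2+e_{t,1}$ for all $y\in\mathcal X_{t,p}$. The shifted index $I(y)=\hat f_t(y)+3w_{t,p}(y)-f_\star(x^\star)$ therefore satisfies

$$
3\big(w_{t,p}(y)-\Delta(y)/2\big)-e_{t,1}\ \le\ I(y)\ \le\ 3w_{t,p}(y)-\Delta(y)/2+e_{t,1}.
$$

Since $x$ maximizes $I$, the left inequality gives $I(x)\ge3e_{t,p}-e_{t,1}$. Combining this with the right inequality at $x$ yields

$$
\Delta(x)\le6w_{t,p}(x)+4e_{t,1}-6e_{t,p}.\tag{1}
$$

Take $\Psi_{t,p}=e_{t,p}$. The last two terms in (1) sum to at most $4(\Psi_{t,1}-\Psi_{t,p})(\mathcal X_{t,p})$.

For either algorithm, sum over $(t,p)$ and apply Lemma 1. ∎

**Lemma 1.** *Let $\Psi_{t,p}$ be $[0,b]$-valued functions of a context that are pointwise nonincreasing in $(t,p)$. Suppose $\Psi_{t,p}$ is determined by the earlier rounds and $\mathcal X_{t,1},\dots,\mathcal X_{t,p-1}$. Then*

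$$
Z=\sum_{t,p}(\Psi_{t,1}-\Psi_{t,p})(\mathcal X_{t,p})
$$

*is nonnegative and has mean at most $b\kappa P$. If each processor has a fixed context, then $Z\le bP$.*

*Proof.* By conditional independence of the contexts, monotonicity and Definition 1,

$$
\mathbb EZ=\mathbb E\sum_{t,p}\int(\Psi_{t,1}-\Psi_{t,p})\,d\mathcal D_{t,p}
\le\kappa P\,\mathbb E\int\sum_t(\Psi_{t,1}-\Psi_{t,P})\,d\mathcal D .
$$

The last sum is at most $b$, because $\Psi_{t+1,1}\le\Psi_{t,P}$. For fixed contexts, the sum over $t$ telescopes in the same way for each processor. ∎

We include the following standard estimate for completeness.

**Lemma 2.** *In Example 1, $\mathcal W\le B+2Bd_{\rm eff}+2\sqrt{d_{\rm eff}\beta N}$.*

*Proof.* Fix $u\ge B/N$ and open $\lfloor\beta/u^2\rfloor+1$ bins. Process in order the queries whose width exceeds $u$. Each has a witness $g\in\mathcal F-\mathcal F$ that exceeds $u$ in absolute value there and whose squares on earlier queries sum to at most $\beta$. In some bin these squares sum to at most $u^2$, and we place the query in that bin.

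Every bin is a $u$-independent sequence, so at most $(\beta/u^2+1)d_{\rm eff}$ widths exceed $u$. Integrating over $u\in[0,2B]$ gives

$$
\mathcal W\le B+2Bd_{\rm eff}+\int_0^\infty\min\{N,\beta d_{\rm eff}/u^2\}\,du .
$$

The integral equals $2\sqrt{d_{\rm eff}\beta N}$. ∎

## B Proofs for Section 3

**Proof of Theorem 2.** Write $V_t=V_{t,1}$. We use the following facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11). With probability at least $1-1/N$, we have $\|\hat\theta_t-\theta^\star\|_{V_t}\le\sqrt\beta$ for all $t\le T+1$. Also,

$$
\log\frac{\det V_{T+1}}{\det V_1}\le d\ell,\qquad \sum_{t,p}\|x_{t,p}\|^2_{V_{t,p}^{-1}}\le2d\ell .
$$

Thus $\mathcal W\le\sqrt{2\beta Nd\ell}$, and we may take $b=LS(1+\sqrt{3\ell})$. Failure of the confidence event contributes at most $2LS$ to the expected regret.

*Step 1: instantaneous regret.* Call $(t,p)$ *unsettled* if all three of the following hold, with $e$ evaluated at $\mathcal X_{t,p}$:

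$$
w_{t,1}(y)>3w_{t,p}(y)\ \text{ for some }y,\qquad 3e_{t,p}<2e_{t,1},\qquad e_{t,1}>b/N .
$$

Work on the confidence event. If the first condition fails, the index is optimistic and $\Delta(x_{t,p})\le6w_{t,p}(x_{t,p})$. If either of the others fails, (1) gives $\Delta(x_{t,p})\le6w_{t,p}(x_{t,p})+4b/N$.

For unsettled pairs, put $v_t=\hat\theta_{t+1}-\hat\theta_t$. The confidence bound for the next round gives

$$
|\hat f_t-f_\star|\le w_{t+1,1}+L\|v_t\|\le w_{t,p}+L\|v_t\| .
$$

Hence $\Delta(x_{t,p})\le4w_{t,p}(x_{t,p})+2L\|v_t\|$. If $n_t\le P$ counts the unsettled pairs in round $t$, then

$$
\mathcal R(T,P)\le6\mathcal W+4b+2L\sum_tn_t\|v_t\|.\tag{2}
$$

*Step 2: counting unsettled pairs.* If $n_t>0$, then $V_t^{-1/2}V_{t+1}V_t^{-1/2}\succeq I$ has an eigenvalue above $9$. The determinant therefore grows by a factor of at least $9$ in that round, and so $\sum_tn_t\le Pd\ell$.

Next let $\Psi_{t,p}=\log(1+Ne_{t,p}/b)\in[0,\ell]$. An unsettled pair has $\Psi_{t,1}-\Psi_{t,p}\ge\log(6/5)>1/6$. Lemma 1 gives $\mathbb E\sum_tn_t\le6\kappa P\ell$.

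*Step 3: movement of the estimate.* Put $u_t=\hat\theta_t-\theta^\star$, $M_t=V_{t+1}-V_t$ and $q_t=\sum_p\xi_{t,p}x_{t,p}$. The normal equations give $V_{t+1}u_{t+1}=V_tu_t+q_t$, so $V_tv_t=q_t-M_tu_{t+1}$. Expanding $u_t=u_{t+1}-v_t$, we obtain

$$
\|u_t\|_{V_t}^2=\|u_{t+1}\|^2_{V_{t+1}}+\|u_{t+1}\|^2_{M_t}+\|v_t\|^2_{V_t}-2u_{t+1}^\top q_t .
$$

By Assumption 1,

$$
\mathbb E\,u_{t+1}^\top q_t=\mathbb E\,q_t^\top V_{t+1}^{-1}q_t\le R^2\,\mathbb E\,\mathrm{tr}(V_{t+1}^{-1}M_t)\le R^2\,\mathbb E\log\frac{\det V_{t+1}}{\det V_t}.
$$

Summing over $t$ gives $\lambda\,\mathbb E\sum_t\|v_t\|^2\le\lambda S^2+2R^2d\ell$. Hence $\mathbb E\sum_t\|v_t\|^2\le S^2(1+2\ell)$.

Since $n_t^2\le Pn_t$, Cauchy–Schwarz yields

$$
\mathbb E\sum_tn_t\|v_t\|\le PS\sqrt{\ell(1+2\ell)\min\{6\kappa,d\}} .
$$

Substituting into (2) completes the proof. ∎

## C Proofs for Section 4

### C.1 Regression

Let $\|\cdot\|_j$ be the $L_2$ norm under the law of $z_j$ in round $j$, conditional on the earlier rounds. Call $g\in\mathcal G$ *plausible at layer $j$* if $\|g\|_j\le6\alpha$. For a target $y$, let $f_y(z)$ be its conditional mean given $z_j=z$. By Assumption 2, $f_y\in\mathcal F$.

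**Lemma 3.** *For $n$ as in Theorem 3, with probability at least $1-\delta$ the following hold for every layer $j$, target $y$ and $f\in\bar{\mathcal F}$.*

1. *If $\|f-f_y\|_\infty\le2\alpha$, then $f$ fits $y$.*
2. *If $f$ fits $y$, then $|f-f_y|\le|g|+\alpha$ pointwise for some $g$ that is plausible at layer $j$.*

*Proof.* Given the earlier rounds, the samples of round $j$ are i.i.d. The variable $(f(z)-y)^2-(f_y(z)-y)^2$ lies in $[-1,1]$. Its mean is $X=\|f-f_y\|_j^2$, and its second moment is at most $4X$. By Bernstein's inequality, its sample average $\hat X$ satisfies

$$
X/2-\alpha^2\le\hat X\le3X/2+\alpha^2\tag{3}
$$

except with probability $2e^{-n\alpha^2/18}$.

The family of pairs $(f,y)$ is fixed in advance. Since $|\mathcal U|\le2\mathcal N(\alpha)^{2m(K+1)}$ and there are at most $\mathcal N(\alpha)^2$ greedy rules per layer, its log-cardinality is $O(mK\log(2\mathcal N(\alpha)))$. A union bound over this family and the $H$ layers shows that it suffices to take

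$$
n=O\big(\alpha^{-2}mK\log(2\mathcal N(\alpha)/\delta)\big).
$$

This is the stated size, because $\alpha^{-2}mK=O(K^3\zeta^{-5})$ and $\zeta=\epsilon/(120KH^3)$.

Under (3), every function in $\bar{\mathcal F}$ has $\hat X\ge-\alpha^2$, while a function within $2\alpha$ of $f_y$ has $\hat X\le7\alpha^2$. This proves part 1.

For part 2, let $\bar f\in\bar{\mathcal F}$ be within $\alpha$ of $f_y$. It has $\hat X\le\frac52\alpha^2$. A fitting $f$ therefore has $\hat X\le\frac{21}2\alpha^2$, and so $X\le23\alpha^2$. Then $g=f-\bar f$ satisfies $\|g\|_j\le(\sqrt{23}+1)\alpha\le6\alpha$. ∎

We work on the event of Lemma 3 until the end of Section C.3.

### C.2 Bounding the Length of the List

**Lemma 4.** *Let Condition 2 hold. Fix a layer $h$ and $G_0,\dots,G_K\in\mathcal G^m$, and put*

$$
U_k=\mathsf{Big}(G_k)\setminus\bigcup_{j>k}\mathsf{Vis}(G_j).
$$

*There are no policies $\pi^0,\dots,\pi^K$ with $\rho_h^{\pi^k}(U_k)\ge\eta/2$ for every $k$.*

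*Proof.* Suppose such policies exist. The sets $U_k$ are nonempty. They are pairwise disjoint, because $U_j\subseteq\mathsf{Vis}(G_j)$.

*Case (a).* Choose $z_k\in U_k$ and an entry $g_k$ of $G_k$ with $|g_k(z_k)|>\zeta$. For $i<k$ we have $z_i\notin\mathsf{Vis}(G_k)$, so $\sum_{i<k}g_k(z_i)^2\le k\zeta^2/K\le\zeta^2$. Thus $z_0,\dots,z_K$ is a $\zeta$-independent sequence of length $K+1$, a contradiction.

*Case (b).* Disjointness gives $(K+1)\eta/2\le C\sum_k\bar\rho_h(U_k)\le C$, a contradiction.

*Case (c).* If $h=1$, every $U_k$ contains a pair $(s_1,a)$. Then $K+1\le A$, which is impossible.

Let $h\ge2$ and put $q=\eta/(2A)$. For each $k$ there is an action $a_k$ such that $\pi^k$ reaches $W_k=\{s:(s,a_k)\in U_k\}$ at layer $h$ with probability at least $q$. Hence some pair $z_k$ has $\mathbb P_{h-1}(W_k\mid z_k)\ge q$. Restrict attention to at least $(K+1)/A$ indices that share the same action. Their sets $W_k$ are disjoint.

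Select each of these indices independently with probability $q/4$. Given that $k$ is selected, the sum of $\mathbb P_{h-1}(W_j\mid z_k)$ over the other selected $j$ has mean at most $q/4$. By Markov's inequality, it is at most $q/2$ with probability at least $1/2$. Keeping the selected indices for which this holds, we find a set $I$ with

$$
|I|\ge\frac{q(K+1)}{8A},\qquad \sum_{j\in I\setminus\{k\}}\mathbb P_{h-1}(W_j\mid z_k)\le q/2\quad\text{for all }k\in I .
$$

For each subset of $I$, take the backup of the indicator of the corresponding union of sets $W_k$. These $2^{|I|}$ functions lie in $\mathcal F$. If two subsets disagree about $k$, their backups differ by at least $q/2$ at $z_k$. Therefore

$$
\log_2\mathcal N(q/5)\ge|I|\ge\frac{\eta(K+1)}{16A^2},
$$

contradicting (c). ∎

### C.3 Proof of Theorem 3

For each $\pi\in\Pi$ we construct exceptional sets $O_1^\pi,\dots,O_H^\pi$ of state-action pairs. They are used only in the analysis. Discarding an episode once it has visited such a set gives the measures

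$$
\mu_h^\pi(U)=\Pr_\pi\big(z_h\in U,\ z_j\notin O_j^\pi\text{ for all }j<h\big).
$$

We show by induction on $h$ that the sets can be chosen so that, for every $\pi\in\Pi$ and every $g$ plausible at layer $h$,

$$
\mu_h^\pi(O_h^\pi)\le\eta,\qquad \int_{(O_h^\pi)^c}|g|\,d\mu_h^\pi\le2\zeta.\tag{4}
$$

Assume (4) for all layers before $h$.

*Step 1: bounds on $\mathsf L_h$.* We claim that, for all $\pi\in\Pi$ and $\varphi\in\mathcal T$,

$$
\mu_h^\pi(\varphi)-\tau\ \le\ \mathsf L_h(\pi,\varphi)\ \le\ \rho_h^\pi(\varphi).\tag{5}
$$

For the upper bound, put $Q_h=\varphi$ and $Q_j=\mathbb P_jQ_{j+1}^\pi\in\mathcal F$. Let $f_h=\varphi$, and for $j<h$ choose $f_j\in\bar{\mathcal F}$ within $\alpha$ of $Q_j$. Then $\|f_j-\mathbb P_jf_{j+1}^\pi\|_\infty\le2\alpha$, so every $f_j$ fits its target by Lemma 3. Finally, $f_1(s_1,\pi_1(s_1))-\alpha\le\rho_h^\pi(\varphi)$.

For the lower bound, take any sequence in the definition of $\mathsf L_h$. Since $f_j\ge0$, Lemma 3 and (4) give

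$$
\begin{aligned}
\mu_j^\pi(f_j)&\ge\int_{(O_j^\pi)^c}f_j\,d\mu_j^\pi\\
&\ge\int_{(O_j^\pi)^c}\mathbb P_jf_{j+1}^\pi\,d\mu_j^\pi-2\zeta-\alpha
=\mu_{j+1}^\pi(f_{j+1})-2\zeta-\alpha .
\end{aligned}
$$

Chain these inequalities over $j<h$ and use $(h-1)(2\zeta+\alpha)+\alpha\le3H\zeta=\tau$. This proves (5). Note that the discarded mass does not appear as an error term.

By (5), the measure $\mu_h^\pi$ is a certificate for $\pi$. Moreover, every certificate $\nu$ for $\pi$ satisfies

$$
\nu(U)\le\rho_h^\pi(U)+\tau\qquad\text{for all }U\in\mathcal U.\tag{6}
$$

*Step 2: no eligible triple remains.* Otherwise the list has $K$ entries and can be extended by one more. Index these triples $(\pi^k,\nu_k,G_k)$ by $k=0,\dots,K$, in order, and define $U_k\in\mathcal U$ as in Lemma 4. Eligibility gives

$$
\nu_k(U_k)\ge\nu_k(\mathsf{Big}(G_k))-\sum_{j>k}\nu_k(\mathsf{Vis}(G_j))>\eta-2K\tau .
$$

By (6), $\rho_h^{\pi^k}(U_k)\ge\eta-3K\tau=5\eta/8$. This contradicts Lemma 4.

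*Step 3: plausible errors are jointly rare.* Let $G\in\mathcal G^m$ have all its entries plausible at layer $h$, and let $(\pi',\nu',G')$ be a listed triple. Each episode of round $h$ uses $\pi'$ with probability at least $1/K$. Markov's inequality and a union bound give

$$
\rho_h^{\pi'}(\mathsf{Vis}(G))\le Km\,\frac{36\alpha^2}{\zeta^2/K}\le\frac{72}{25}\zeta\le\tau .
$$

Thus $\nu'(\mathsf{Vis}(G))\le2\tau$ by (6). For any $\pi\in\Pi$, the triple $(\pi,\mu_h^\pi,G)$ is not eligible, by Step 2. The only requirement it can violate is the one on $\mathsf{Big}(G)$, so

$$
\mu_h^\pi(\mathsf{Big}(G))\le\eta.\tag{7}
$$

*Step 4: the exceptional set.* Fix $\pi$ and start from $O=\emptyset$. While some plausible $g$ has $\mu_h^\pi(\{|g|>\zeta\}\setminus O)>\zeta$, add $\{|g|>\zeta\}$ to $O$.

This stops after fewer than $1/\zeta\le m$ additions. Padding with the zero function, we can write the final set as $\mathsf{Big}(G)$ for a tuple of plausible functions. By (7), its $\mu_h^\pi$-mass is at most $\eta$. Since $|g|\le1$, the stopping rule gives $\int_{O^c}|g|\,d\mu_h^\pi\le2\zeta$ for every plausible $g$. Taking $O_h^\pi=O$ completes the induction.

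*Step 5: the returned policy.* The nonnegative measure $\rho_h^\pi-\mu_h^\pi$ has mass $\sum_{j<h}\mu_j^\pi(O_j^\pi)\le(h-1)\eta$. Hence (5), Lemma 3 and (4) give

$$
|\mathsf L_h(\pi,\hat r_h)-\rho_h^\pi(\hat r_h)|\le(h-1)\eta+\tau,\qquad
\rho_h^\pi(|\hat r_h-r_h|)\le h\eta+\tau .
$$

Since $2\tau\le\eta$, summing over $h$ shows that $\sum_h\mathsf L_h(\pi,\hat r_h)$ is within $2H^2\eta$ of $V^\pi$ for every $\pi\in\Pi$.

The optimal action-value function is $r_h+H\mathbb P_h(V^\star_{h+1}/H)$. It is therefore within $(H+1)\alpha$ of some $f+Hf'$ with $f,f'\in\bar{\mathcal F}$. The corresponding greedy policy belongs to $\Pi$ and is $2H(H+1)\alpha$-optimal. The returned policy thus has suboptimality at most

$$
4H^2\eta+4H^2\alpha\le5H^2\eta=\epsilon .\qquad∎
$$

### C.4 Proof of Theorem 4

First run Algorithm 3, spreading each of its rounds over $\lceil n/P\rceil$ actual rounds. This takes at most $H(n+P)$ episodes and incurs regret at most $H^2(n+P)$. With probability $1-\delta$ it returns an $\epsilon$-optimal policy $\hat\pi$.

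Next start the sequential algorithm. If it has consumed $k$ episodes in its current phase, run its policy on $\min\{P,1+\lfloor\omega k\rfloor\}$ processors and run $\hat\pi$ on the others. Feed it the episodes of its own policy in processor order. If its phase ends, discard the remaining ones.

Whether an episode is consumed depends only on earlier episodes. The algorithm therefore experiences an ordinary sequential run of length at most $N$.

Episodes are discarded only in the last round of a phase, and at most $\omega k$ of them. They use the same policy as the $k$ episodes already consumed. The consumed and discarded episodes together thus have regret at most $(1+\omega)\mathcal R_{\rm seq}$, with probability $1-\delta$.

The fallback is used only when $\omega k<P$. In such a round, unless the phase ends, $k$ grows from $0$ to $1$ or by a factor of at least $1+\omega$. There are at most $J$ such rounds per phase. The fallback episodes therefore contribute regret at most $MJP\epsilon=P$. Adding the three contributions proves the theorem. ∎

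## D Proofs for Section 5

**Proof of Theorem 5.** In each part we draw a random instance and condition on the learner's internal randomness. Let $\mathbf e_i$ denote the standard basis vectors.

*Part 1.* Give every processor the context $\{\pm L\mathbf e_{\min\{t,k\}}\}$ in round $t$. The spread is at most $k$. Let the first $k$ coordinates of $\theta^\star$ be independent uniform signs times $c$, and let the others vanish.

In round $t\le k$, the relevant sign is independent of the history, so each processor has expected regret $Lc$. The total is $kPLc$. Taking $c=S/\sqrt k$ gives the first claim, and $c=B/L$ gives the second. An independent sequence cannot contain two points on the same axis, so the eluder dimension is at most $k$.

*Part 2.* Use the fixed context $\{L\mathbf e_1,\dots,L\mathbf e_d\}$ and $\theta^\star=S\mathbf e_i$, with $i$ uniform. Until it finds $i$, the learner observes only zeros and tries one action per round. It has therefore tried $i$ by round $t$ with probability at most $t/d$. With $T'=\min\{T,d-1\}$, its expected regret is at least

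$$
LSP\sum_{t\le T'}(1-t/d)\ge LSPT'/2 .
$$

*Part 3.* The states are *alive* and *dead*, and episodes start alive. Draw a uniform binary code of length $H/2$. At a layer $h\le H/2$, any action other than the $h$-th bit leads permanently to the dead state. At later layers the state does not change and the alive state earns reward one. All other rewards are zero, so $V^\star=H/2$.

An episode reveals the code up to and including its first mistake. Let $D_t$ be the length of the prefix revealed after $t$ rounds. Given the history, the remaining bits are uniform.

To have $D_t-D_{t-1}>j$, one of the $P$ policies must guess $j$ new bits correctly. Hence

$$
\mathbb E(D_t-D_{t-1})\le\sum_{j\ge0}\min\{1,P2^{-j}\}\le\log_2(8P).
$$

An episode in round $t$ earns reward only if $D_t=H/2$. For $t\le H/(4\log_2(8P))$, Markov's inequality bounds the probability of this event by $1/2$. Each such round has expected regret at least $HP/4$. ∎
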